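# Nearly Sharp Estimation of the Bayes Risk in Kernel Regression under Arbitrary Covariate Distributions by Trimmed Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the Bayes risk of least-squares regression from $n$ observations. The kernel and the response are bounded, the covariate distribution is unknown and arbitrary, and the noise may be heteroscedastic. We construct a polynomial-time estimator whose error is at most a constant multiple of the kernel approximation error at regularization level $\lambda_n\asymp(\log\log n)^2/(n\log n)$, plus a nearly parametric term. For targets in a Reproducing Kernel Hilbert Space (RKHS) ball of radius $R$ with $R^2\ge n^{1/2+\kappa}$, this bound and a lower bound determine the minimax rate $\min\{1,R^2/(n\log n)\}$ up to a factor $(\log\log n)^2$. In particular, the Bayes risk can be estimated consistently at radii where no predictor has vanishing excess risk. We obtain the rate $(n\log n)^{-\beta}$ for interpolation spaces of order $\beta<1/2$, and $(n\log n)^{-2s/d}$ for Hölder classes with $s<d/4$, again up to powers of $\log\log n$. The estimator runs accelerated gradient descent past the point where its iterates are guaranteed to be useful predictors, and permanently discards covariates whose predictions cross a growing threshold. The analysis splits each iterate into a component of controlled norm and martingale components that stay pointwise below the next threshold.

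**Index Terms.** Nonparametric Regression, Estimating Learnability, Bayes Risk, Distribution-Free Inference, Minimax Rate

## I. Introduction

The Bayes risk $\sigma^2=\mathbb E(Y-\mathbb E[Y|X])^2$ is the smallest squared error that any predictor can attain. Knowing it tells us how much a trained model could gain from more data. The obvious estimate is the test error of a fitted model, but its bias is the excess risk of that model. Kong and Valiant [1] showed that, for well-behaved covariates, $\sigma^2$ can be estimated from far fewer observations than learning requires.

Kernel regression itself needs no such condition on the covariates. For a target of RKHS norm at most $R$, the distribution-free excess risk has order $\min\{1,R/\sqrt n\}$ [15]. We ask how accurately the Bayes risk can be estimated in this same model.

**Existing works on estimating learnability.** Dicker [2] and Verzelen and Gassiat [3] estimate the noise level in high-dimensional linear models with Gaussian covariates. The closest work to ours is [1], which handles an unknown covariance through polynomial approximation and unbiased moment estimates. Its variance bounds require fourth moments of the covariates to be controlled by second moments. A bounded kernel gives no such control, because a feature may be active only on a rare event. Learnability of other model classes is studied in [4], [5].

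**Related works on residual variance.** Nearest-neighbor estimates of $\sigma^2$ are analyzed in [6], [7]. Higher-order influence functions [8], [9] and double cross-fitting [10], [11] remove more of the bias. For $s$-Hölder targets and a design density bounded above and below, double cross-fitting attains $n^{-2s/d}+n^{-1/2}$ up to logarithms. For functionals of discrete distributions, polynomial approximation is known to enlarge the effective sample size from $n$ to $n\log n$ [12]–[14]. Those analyses treat each symbol separately, which is not possible for a general kernel.

**Contribution.** We show that this enlargement holds for the Bayes risk, up to a factor $(\log\log n)^2$, for every bounded kernel and every covariate law. We also show that no larger enlargement is possible in general. The upper bound needs no assumption on moments, densities or eigenvalue decay, and allows misspecification. We do not close the remaining $\log\log n$ gap.

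Section III states the results, Section IV gives the estimator and Section V presents the two technical theorems behind the upper bound. The appendices contain all proofs.

**Notations.** We write $P[g]$ for the expectation of $g(X,Y)$ over a fresh observation, with the sample held fixed, and $\|g\|_2^2=P[g^2]$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the feature space, and $\|\cdot\|$ also denotes the operator norm. The semidefinite order is $\preceq$, and a scalar added to an operator multiplies the identity. Logarithms are natural. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters $\gamma,\kappa,\beta,s,d$, but not on $n$, $R$, the kernel or $P$. The same holds for the threshold implied by "sufficiently large $n$".

## II. Problem Setup

### A. Kernel Regression and the Bayes Risk

We observe $n$ independent copies of $(X,Y)\sim P$, with $X\in\mathcal X$ and $|Y|\le1$. Put
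$$f^*(x)=\mathbb E[Y|X=x],\qquad \sigma^2=P[(Y-f^*)^2].$$
The kernel is $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a measurable map into the unit ball of a separable real Hilbert space. Write $f_w=\langle w,\Phi\rangle$ and $\Sigma=P[\Phi\otimes\Phi]$. The approximation error at level $\lambda>0$ is
$$\mathcal A(\lambda)=\min_w\big\{\|f^*-f_w\|_2^2+\lambda\|w\|^2\big\}.$$

### B. Target Classes

We consider three classes of laws. The covariate distribution is unrestricted in each.

- The RKHS ball $\mathcal P_{\rm ball}(R)$ requires $f^*=f_{w^*}$ with $\|w^*\|\le R$.
- The interpolation ball $\mathcal P_{\rm int}(\beta)$ requires $f^*=T^{\beta/2}g$ with $\|g\|_2\le1$. Here $T$ is the integral operator of $K$ under the covariate law.
- The Hölder ball $\mathcal P_{\rm H}(s,d)$ requires $\mathcal X=[0,1]^d$ and an $s$-Hölder norm of $f^*$ at most one.

The minimax error over a class $\mathcal P$ is
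$$\mathfrak M_n(\mathcal P)=\inf_{\hat\sigma^2}\ \sup_{P\in\mathcal P}\ \mathbb E|\hat\sigma^2-\sigma^2|.$$

Lower bounds must exclude kernels of small rank. We call $K$ *rich* if, for every $M$, some $M$ points have a Gram matrix $\succeq I/2$. The linear kernel on the unit ball of $\ell^2$ is rich, as are the Gaussian and Laplace kernels on $\mathbb R^d$.

## III. Main Results

### A. Arbitrary Distributions

The first theorem makes no assumption on the target.

**Theorem III.1.** Fix $\gamma\in(0,1/2)$ and let $n$ be sufficiently large. For every kernel and every law in Section II-A, the output of Algorithm 1 satisfies
$$\mathbb E|\hat\sigma^2-\sigma^2|\lesssim\mathcal A(\lambda_n)+n^{-1/2+\gamma},\qquad \lambda_n\asymp\frac{(\log\log n)^2}{n\log n}. \tag{1}$$

**Technical roadmap for the general bound.** A pilot sample preconditions the problem down to the level $\mu\asymp(\log n)/n$. Then $k$ accelerated steps on fresh batches reduce the level of the bias to $\mu/k^2$. Predictions may grow by a polylogarithmic factor at each step, so we can afford $k\asymp\log n/\log\log n$ steps. Theorems V.1 and V.2 show that the trimming which enforces this growth rate preserves the bias reduction.

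The estimator does not need to know the norm or smoothness of $f^*$. Subtracting it from the test error of a fixed bounded predictor estimates the excess risk of that predictor with the same accuracy.

### B. Minimax Rates

**Theorem III.2.** Let $K$ be rich, fix $\kappa\in(0,1/2)$ and let $n$ be sufficiently large.

(i) If $1\le R^2\le\sqrt n$, then $\mathfrak M_n(\mathcal P_{\rm ball}(R))\asymp n^{-1/2}$.

(ii) If $R^2\ge n^{1/2+\kappa}$, then
$$\min\Big\{1,\frac{R^2}{n\log n}\Big\}\lesssim\mathfrak M_n(\mathcal P_{\rm ball}(R))\lesssim\min\Big\{1,\frac{R^2(\log\log n)^2}{n\log n}\Big\}.$$

The upper bounds do not require richness.

**Corollary III.3.** Let $\mathcal P=\mathcal P_{\rm int}(\beta)$ with a rich kernel and $0<\beta<1/2$. Alternatively, let $\mathcal P=\mathcal P_{\rm H}(s,d)$ with $0<s<d/4$ and put $\beta=2s/d$. In either case, for sufficiently large $n$,
$$(n\log n)^{-\beta}\lesssim\mathfrak M_n(\mathcal P)\lesssim(\log\log n)^{2\beta}(n\log n)^{-\beta}.$$

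**Technical roadmap for the minimax rates.** The upper bounds follow by evaluating $\mathcal A(\lambda_n)$, except in part (i), where one pass of stochastic gradient descent suffices. The nonparametric lower bounds all come from Proposition C.1. It gives two priors with different Bayes risks whose count distributions are nearly identical.

### C. Comparison with Existing Results

Table I lists the guarantees together with their assumptions. The first three rows concern smaller models. Our lower bounds use atomic designs and heteroscedastic noise, so they do not apply to those models.

*Table I. Estimation of the Bayes risk. The last two rows hold in the ranges stated above, up to powers of $\log\log n$.*

| Work | Covariates | Target | Guarantee |
|---|---|---|---|
| [2] | Gaussian in $\mathbb R^d$, known covariance | Linear | Error $\sqrt d/n+n^{-1/2}$ |
| [1] | Fourth-moment condition in $\mathbb R^d$ | Linear, independent noise | Fixed accuracy from $o(d)$ samples |
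| [10], [11] | Density bounded above and below | Hölder | Error $n^{-2s/d}+n^{-1/2}$, up to logarithms |
| Theorem III.2 | Arbitrary | RKHS ball | Minimax error $\min\{1,R^2/(n\log n)\}$ |
| Corollary III.3 | Arbitrary | Interpolation or Hölder | Minimax error $(n\log n)^{-\beta}$ |

**Comparison with learning.** Take a rich kernel and $R^2=n\sqrt{\log n}$. The ball contains every sign pattern on $\lfloor R^2/2\rfloor$ points. Under the uniform law on these points, a sample reveals a vanishing fraction of the signs, so no predictor has vanishing worst-case excess risk. Theorem III.2 nevertheless gives a Bayes-risk estimate that is uniformly consistent over the whole class.

## IV. Estimation by Trimmed Accelerated Gradient Descent

Set
$$k=\Big\lfloor\frac{\gamma\log n}{10\log\log n}\Big\rfloor,\quad \mu=\frac{216\log n}{n},\quad \lambda_n=\frac{\mu}{k^2},\quad \rho=\log^5n,\quad B_j=\rho^j.$$
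The step weights are $a_j=j/2$ and $S_j=\sum_{i\le j}a_i=j(j+1)/4$, with $\tau_j=a_j/S_j$ and $\omega_j=a_j/S_k$.

Given a starting point $z_0=p_0$ and inputs $g_1,\dots,g_k$, the accelerated recursion [16], [17] is
$$u_j=(1-\tau_j)p_{j-1}+\tau_jz_{j-1},\qquad z_j=z_{j-1}-a_jg_j,\qquad p_j=(1-\tau_j)p_{j-1}+\tau_jz_j. \tag{2}$$

We split the data into two pilot samples of size $n_0=\lfloor n/3\rfloor$ and $k$ batches of size $m=\lfloor n/(3k)\rfloor$. Let $\hat\Sigma$ and $\tilde\Sigma$ be the empirical versions of $\Sigma$ on the two pilots. Let $\hat P_j$ denote the average over batch $j$.

> **Algorithm 1.** Estimating the Bayes risk
>
> 1. On each pilot, minimize the mean squared error plus $\mu\|w\|^2$. Call the two solutions $\hat w$ and $\tilde w$.
> 2. Put $\Gamma=2(\hat\Sigma+\mu)$, $\xi(x)=\Gamma^{-1/2}\Phi(x)$, $z_0=p_0=\Gamma^{1/2}\hat w$ and $\varphi_0\equiv1$.
> 3. For $j=1,\dots,k$, perform step (2) with
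> $$f_j=\langle u_j,\xi\rangle,\qquad \varphi_j=\varphi_{j-1}\mathbf 1\{|f_j|\le B_j\},\qquad g_j=\hat P_j[\varphi_j(f_j-Y)\xi].$$
> 4. Return the projection $\hat\sigma^2$ onto $[0,1]$ of
> $$Q=\sum_{j=1}^k\omega_j\hat P_j\big[\varphi_j(Y-f_{\tilde w})(Y-f_j)\big].$$

Let $\mathbf K$ be the Gram matrix of the first pilot and $\mathbf k_x$ its vector of kernel values at $x$. Then
$$2\mu\langle\xi(x),\xi(x')\rangle=K(x,x')-\mathbf k_x^\top(\mathbf K+n_0\mu)^{-1}\mathbf k_{x'}.$$
The algorithm therefore needs only kernel evaluations and $O(n^3)$ arithmetic operations.

**Origin of the ingredients.** Estimating polynomials of the covariance without bias is the method of [1], [8]. Preconditioning by a separate or smaller sample appears in [9], [20]. Multiplying residuals from separate fits is double cross-fitting [10]. Clipping is combined with acceleration in [19] to keep stochastic iterates accurate. Our iterates need not be accurate. The new ingredient is the nested trimming with growing thresholds, together with its analysis.

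## V. Roadmap of Proofs

Although $f^*$ is bounded, an iterate can be of order $R$ on an event of probability about $1/n$. One observation from that event can move an untrimmed estimate by about $R^2/n$, and later steps amplify the change. Trimming removes such observations, but it makes future covariance operators depend on past noise. We recover a martingale structure by propagating each noise term with the covariance that was in force when it was drawn.

### A. Basic Definitions

Put $D=1/(2\mu)$ and $\Lambda=40k\log n$. For sufficiently large $n$,
$$\mu\le1,\quad 2\le k\le\tfrac14\log n,\quad D\le m\le n_0,\quad \rho\ge6k^3\Lambda,\quad B_k\le n^{\gamma/2}. \tag{3}$$

Let $\tilde\Gamma=2(\tilde\Sigma+\mu)$. Let $\mathcal E$ be the event that both $\Gamma$ and $\tilde\Gamma$ lie between $\Sigma+\mu$ and $3(\Sigma+\mu)$. It has probability at least $1-2n^{-2}$ by Lemma A.2.

We condition on the covariates of both pilots, assume $\mathcal E$, and write $\mathbb E_0$ for the conditional expectation. Then $P[\xi\otimes\xi]\preceq I$, so
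$$\|\xi(x)\|^2\le D,\qquad \|\langle v,\xi\rangle\|_2\le\|v\|,\qquad \|P[g\xi]\|\le\|g\|_2. \tag{4}$$

Let $\mathcal F_{-1}$ be generated by the pilot covariates. Obtain $\mathcal F_0$ by adding the responses of the first pilot, and $\mathcal F_j$ by adding batch $j$ to $\mathcal F_{j-1}$. The responses of the second pilot are not included. For every $j\ge0$, the function $\varphi_j$ is $\mathcal F_{j-1}$-measurable.

Let $w^\circ$ attain $\mathcal A(\lambda_n)$, and put $f^\circ=f_{w^\circ}$, $r=f^*-f^\circ$ and $v^\circ=\Gamma^{1/2}w^\circ$. With $\tilde v=\Gamma^{1/2}\tilde w$, define
$$\nu_0=z_0-\mathbb E_0z_0,\qquad \tilde\nu=\tilde v-\mathbb E_0\tilde v,$$
$$\Delta=\max\{\|\mathbb E_0z_0-v^\circ\|,\ \|\mathbb E_0\tilde v-v^\circ\|\},\qquad W=\Delta+k\|r\|_2+1/n.$$
The trimmed objective, its Hessian and the gradient noise are
$$F_j(v)=\tfrac12P[\varphi_j(f^*-\langle v,\xi\rangle)^2],\qquad C_j=P[\varphi_j\,\xi\otimes\xi],\qquad \nu_j=g_j-\nabla F_j(u_j)\quad(j\ge1).$$

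For $0\le i\le k$, the $i$th *noise trajectory* $(u^{(i)}_j,z^{(i)}_j,p^{(i)}_j)$ is the following solution of (2).

- For $i=0$, it starts at $\nu_0$ and has inputs $C_0u_j^{(0)}$.
- For $i\ge1$, it starts at zero. Its input is zero for $j<i$, is $\nu_i$ for $j=i$, and is $C_iu_j^{(i)}$ for $j>i$.

Subtracting all noise trajectories from the actual one gives $(\bar u_j,\bar z_j,\bar p_j)$. With $\bar f_j=\langle\bar u_j,\xi\rangle$ and $h_{ij}=\langle u_j^{(i)},\xi\rangle$, we have
$$f_j=\bar f_j+\sum_{i=0}^{j-1}h_{ij}. \tag{5}$$

### B. Key Technical Results

The first result controls the pilots and the noise trajectories.

**Theorem V.1.** We have $\mathbb E[\mathbf 1_{\mathcal E}W^2]\lesssim k^2\mathcal A(\lambda_n)+n^{-2}$. On $\mathcal E$ the following hold.

(a) For $0\le i\le k$ and $\mathcal F_{i-1}$-measurable $q$,
$$\mathbb E[\langle q,\nu_i\rangle^2\mid\mathcal F_{i-1}]\le4B_i^2\|q\|^2/m.$$
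For $\mathcal F_k$-measurable $q$, $\ \mathbb E[\langle q,\tilde\nu\rangle^2\mid\mathcal F_k]\le6\|q\|^2/m$.

(b) We have $u_j^{(i)}=M_{ij}\nu_i$ and $z_k^{(i)}=M_i\nu_i$, where $M_{ij}$ and $M_i$ are self-adjoint, $\mathcal F_{i-1}$-measurable and of norm at most $k$.

(c) Always $|h_{ij}|\le n^2$. With conditional probability at least $1-1/n$, the set
$$G=\{x:\ |h_{ij}(x)|\le\Lambda B_i\ \text{ for all }0\le i<j\le k\}$$
satisfies $P[\mathbf 1_{G^c}]\le n^{-8}$.

On $G$, the noise drawn at stage $i$ is far below every later threshold. A later trimming decision therefore requires a large value of the barred trajectory, which can occur only on a set of small probability. This leads to the second result.

**Theorem V.2.** On $\mathcal E$ and the event in Theorem V.1(c), we have $\max_{0\le j\le k}\|\bar z_j-v^\circ\|\le3W$ and $P[1-\varphi_k]\lesssim W^2/k^2$. Moreover, for $1\le j\le k$,
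$$\|\varphi_j(f^*-\bar f_j)\|_2\le\frac{19W}{j},\qquad \sum_{i<j}\|(\varphi_i-\varphi_j)h_{ij}\|_2\le\frac{3W}{k^2}.$$

The proof of Theorem III.1 writes $Q-\sigma^2$ as a sum of eight terms. Four have order $W^2/k^2$ by Theorem V.2. The other four are sampling fluctuations controlled by Theorem V.1.

## VI. Conclusion

With no assumption on the covariates, $n$ observations determine the Bayes risk up to the kernel approximation error at a level close to $1/(n\log n)$. This gives nearly matching minimax bounds for RKHS, interpolation and Hölder balls. The results are asymptotic and the constants are not optimized. It remains open whether the factor $(\log\log n)^2$ can be removed, and what the exact rate is when $\sqrt n\ll R^2\le n^{1/2+o(1)}$.

## Appendix A. Mathematical Tools

**Lemma A.1** ([21, Theorem 7.7.1]). Let $Z_i$ be independent centered symmetric matrices with $\lambda_{\max}(Z_i)\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,
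$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$

**Lemma A.2.** For sufficiently large $n$, $\Pr[\mathcal E]\ge1-2n^{-2}$.

*Proof.* First suppose that the feature space has finite dimension. Put $\zeta_i=(\Sigma+\mu)^{-1/2}\Phi(X_i)$ and $H=\mathbb E[\zeta_i\otimes\zeta_i]$. Then $H\preceq I$, and both $\|\zeta_i\|^2$ and $\operatorname{tr}H$ are at most $1/\mu$.

Fix a unit vector $e$ and apply Lemma A.1 with
$$Z_i=\pm\frac{H-\zeta_i\otimes\zeta_i}{n_0},\qquad b=\frac1{n_0\mu},\qquad V=b(H+e\otimes e),\qquad t=\frac12.$$
Here $b\le\|V\|\le2b$ and $n_0\mu\ge54\log n$. The two signs together fail with probability at most $(16/\mu)e^{-n_0\mu/18}\le n^{-2}$. Otherwise $\pm(\hat\Sigma-\Sigma)\preceq(\Sigma+\mu)/2$, which gives the required bounds on $\Gamma$.

In infinite dimension, apply this argument to the projections of $\Phi$ onto increasing finite-dimensional subspaces with dense union. The resulting events decrease to the desired one. The second pilot is treated in the same way. ∎

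The next lemma is the standard one-step estimate for an inexact accelerated method [17], [18].

**Lemma A.3.** Let $F$ be convex with a 1-Lipschitz gradient. If step $j$ of (2) has input $\nabla F(u_j)+e$, then for every $v$,
$$2S_jF(p_j)+\|z_j-v\|^2\le2S_{j-1}F(p_{j-1})+\|z_{j-1}-v\|^2+2a_jF(v)+2a_j\|e\|\,\|z_j-v\|.$$

*Proof.* Let $\ell\le F$ be the affine tangent of $F$ at $u_j$. We have $p_j-u_j=\tau_j(z_j-z_{j-1})$ and $S_j\tau_j^2\le1$. Smoothness gives
$$\begin{aligned}S_jF(p_j)&\le S_{j-1}\ell(p_{j-1})+a_j\ell(z_j)+\tfrac12\|z_j-z_{j-1}\|^2\\&\le S_{j-1}F(p_{j-1})+a_jF(v)+a_j\langle\nabla F(u_j),z_j-v\rangle+\tfrac12\|z_j-z_{j-1}\|^2.\end{aligned}$$
Substitute $a_j\nabla F(u_j)=z_{j-1}-z_j-a_je$ and use
$$2\langle z_{j-1}-z_j,z_j-v\rangle=\|z_{j-1}-v\|^2-\|z_j-v\|^2-\|z_j-z_{j-1}\|^2.\qquad∎$$

## Appendix B. Detailed Proofs

### A. Proofs of the Main Results

**Proof of Theorem III.1.** *Outline:* Replace the second pilot by $f^\circ$, telescope the gradients, and then insert (5).

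Put $t=v^\circ-\mathbb E_0\tilde v$. This vector is $\mathcal F_{-1}$-measurable and $\|t\|\le W$. We have $Y-f_{\tilde w}=Y-f^\circ+\langle t-\tilde\nu,\xi\rangle$ and $\sum_ja_jg_j=z_0-z_k$. Hence
$$Q=\sum_j\omega_j\hat P_j[\varphi_j(Y-f^\circ)(Y-f_j)]+\frac{\langle t-\tilde\nu,\,z_k-z_0\rangle}{S_k}.$$
Conditioning on $X$ gives
$$P[\varphi_j(Y-f^\circ)(Y-f_j)]=P[\varphi_j\operatorname{Var}(Y|X)]+P[\varphi_jr(f^*-f_j)].$$
With (5), these identities yield $Q-\sigma^2=\sum_{l=1}^4(D_l+N_l)$, where
$$\begin{aligned}
D_1&=-\sum_j\omega_jP[(1-\varphi_j)\operatorname{Var}(Y|X)],&
N_1&=\sum_j\omega_j(\hat P_j-P)[\varphi_j(Y-f^\circ)(Y-f_j)],\\
D_2&=\sum_j\omega_jP[\varphi_jr(f^*-\bar f_j)],&
N_2&=-\sum_j\omega_j\sum_{i<j}P[\varphi_irh_{ij}],\\
D_3&=\sum_j\omega_j\sum_{i<j}P[(\varphi_i-\varphi_j)rh_{ij}],&
N_3&=S_k^{-1}\Big\langle t,\sum_{i=0}^kz_k^{(i)}-\nu_0\Big\rangle,\\
D_4&=S_k^{-1}\langle t,\bar z_k-\bar z_0\rangle,&
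N_4&=\sum_j\omega_j\langle\tilde\nu,g_j\rangle.
\end{aligned}$$

We have $\|r\|_2\le W/k$, $\omega_j\le2j/k^2$ and $S_k\ge k^2/4$. On the event of Theorem V.2, Cauchy–Schwarz therefore gives
$$|D_1|\lesssim\frac{W^2}{k^2},\qquad |D_2|\le\frac{38W^2}{k^2},\qquad |D_3|\le\frac{3W^2}{k^3},\qquad |D_4|\le\frac{24W^2}{k^2}.$$

We bound the terms $N_l$ in expectation, without restricting to that event.

- Since $\|r\|_2^2\le\mathcal A(\lambda_n)\le\|f^*\|_2^2$, we have $P[(Y-f^\circ)^2]=\sigma^2+\|r\|_2^2\le1$. Also $|\varphi_j(Y-f_j)|\le2B_k$. Thus $\mathbb E_0|N_1|\le2B_k/\sqrt m$.
- We have $P[\varphi_irh_{ij}]=\langle M_{ij}P[\varphi_ir\xi],\nu_i\rangle$. The first vector is $\mathcal F_{i-1}$-measurable and has norm at most $k$. Theorem V.1(a) gives $\mathbb E_0|N_2|\le2k^2B_k/\sqrt m$.
- Likewise $\langle t,z_k^{(i)}\rangle=\langle M_it,\nu_i\rangle$, so $\mathbb E_0|N_3|\lesssim WB_k/\sqrt m$.
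- By (4), $\mathbb E_0\|g_j\|^2\le4B_j^2(1+D/m)\le8B_k^2$. Theorem V.1(a) gives $\mathbb E_0|N_4|\lesssim B_k/\sqrt m$.

Projection onto $[0,1]$ does not increase the error and makes it at most one. The excluded events have probability $O(1/n)$. Since $\mathbb E[\mathbf 1_{\mathcal E}W]\lesssim k$,
$$\mathbb E|\hat\sigma^2-\sigma^2|\lesssim\frac{\mathbb E[\mathbf 1_{\mathcal E}W^2]}{k^2}+\frac{k^2B_k}{\sqrt m}+\frac1n\lesssim\mathcal A(\lambda_n)+n^{-1/2+\gamma}.\qquad∎$$

**Proof of Theorem III.2.** *Part (ii).* On the ball, $\mathcal A(\lambda)\le\lambda R^2$. Theorem III.1 with $\gamma=\kappa/2$ gives the upper bound.

For the lower bound, let $M=\lfloor\min\{R^2/2,\,n\log n\}\rfloor$ and choose $M+1$ points with Gram matrix $\succeq I/2$. Any values in $\{0,\pm1\}$ that vanish at the first point have an interpolant of squared norm at most $2M\le R^2$. Apply Proposition C.1 with $a=1$.

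*Part (i).* Write $\Phi_j=\Phi(X_j)$ and $\varepsilon_j=Y_j-f^*(X_j)$. Starting from $w_0=0$, put
$$\delta_j=Y_j-\langle w_{j-1},\Phi_j\rangle,\qquad w_j=w_{j-1}+\tfrac12\delta_j\Phi_j,\qquad e_j=w_j-w^*.$$
We use the estimator
$$\frac1n\sum_jY_j\delta_j=\frac1n\sum_j\varepsilon_j\delta_j+\frac2n\langle w^*,w_n\rangle.$$

Given the past, $\varepsilon_j\delta_j$ has mean $\sigma^2$. Since $\langle e_{j-1},\Phi_j\rangle=\varepsilon_j-\delta_j$,
$$\mathbb E\|e_j\|^2\le\mathbb E\|e_{j-1}\|^2+\sigma^2-\tfrac34\mathbb E\delta_j^2.$$
Hence $\sum_j\mathbb E\delta_j^2\lesssim n$. As $|\varepsilon_j|\le2$, the first average is within $O(n^{-1/2})$ of $\sigma^2$ in expectation.

For the second term, put $q_n=w^*$ and $q_{j-1}=(I-\frac12\Phi_j\otimes\Phi_j)q_j$. Then
$$\langle w^*,e_n\rangle=\langle q_0,e_0\rangle+\tfrac12\sum_j\varepsilon_j\langle q_j,\Phi_j\rangle,\qquad \tfrac34\langle q_j,\Phi_j\rangle^2\le\|q_j\|^2-\|q_{j-1}\|^2.$$
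The vectors $q_j$ depend only on the covariates, so the noise term has variance at most $R^2/3$. Thus $\mathbb E|\langle w^*,w_n\rangle|\le3R^2$, and the total error is $O(n^{-1/2}+R^2/n)=O(n^{-1/2})$.

For the lower bound, fix $X$ at a point with $K(x,x)\ge1/2$. Let $Y\in\{\pm1\}$ have mean $1/2$ or $1/2+1/(10\sqrt n)$. Both laws belong to $\mathcal P_{\rm ball}(1)$, and their Bayes risks differ by at least $1/(10\sqrt n)$. Their $n$-fold products have bounded Kullback–Leibler divergence, so Le Cam's two-point bound applies. ∎

**Proof of Corollary III.3.** For the upper bounds, it suffices to prove $\mathcal A(\lambda_n)\lesssim\lambda_n^\beta$ and take $\gamma<1/2-\beta$. For the lower bounds, we apply Proposition C.1 with $M=\lfloor n\log n\rfloor$ and $a^2\asymp M^{-\beta}$.

*Interpolation ball.* Spectral calculus gives $\mathcal A(\lambda)=\lambda\langle f^*,(T+\lambda)^{-1}f^*\rangle_{L^2}\le\lambda^\beta$.

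For the lower bound, use points with Gram matrix $\succeq I/2$. Discard any of probability zero, and let $P_c$ be the remaining probabilities. In the basis of normalized indicators, $T\succeq\frac12\operatorname{diag}(P_c)$. Since $t\mapsto t^{-\beta}$ is operator decreasing,
$$\|T^{-\beta/2}f^*\|_2^2\le2a^2\sum_{c\ge1}P_c^{1-\beta}\le2a^2M^\beta.$$
So $a^2=M^{-\beta}/2$ is admissible.

*Hölder ball.* At level $l$, partition $[0,1]^d$ into dyadic cubes of side $2^{-l}$. Let $\psi_l(x)$ list, for every cube, its indicator times each monomial of degree less than $s$ in the rescaled coordinates of that cube. Choose $J$ with $2^{Jd}\asymp1/\lambda_n$, and put
$$\Phi=c\,\big(2^{-(J-l)(d-2s)/4}\psi_l\big)_{l=0}^J,$$
where the constant $c$ makes $\|\Phi\|\le1$.

The piecewise Taylor approximation of $f^*$ at level $l$ has uniform error $O(2^{-ls})$. The difference of consecutive approximations therefore has $O(2^{ld})$ coefficients in $\psi_l$, each of size $O(2^{-ls})$. The same holds for the approximation at level zero. Summing gives $w$ with
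$$\sup_x|f^*(x)-f_w(x)|\lesssim2^{-Js},\qquad \|w\|^2\lesssim\sum_{l\le J}2^{l(d-2s)}2^{(J-l)(d-2s)/2}\lesssim2^{J(d-2s)}.$$
Hence $\mathcal A(\lambda_n)\lesssim\lambda_n^{2s/d}$ for every covariate law.

For the lower bound, take $M+1$ points at mutual distance $\gtrsim M^{-1/d}$. Sums of disjoint smooth bumps around them, with heights in $\{0,\pm c'M^{-s/d}\}$, have Hölder norm at most one when $c'$ is small. ∎

### B. Proofs of the Key Technical Results

**Proof of Theorem V.1.** Let $J(w)$ be the average of $(f^*-f_w)^2$ over the first pilot plus $\mu\|w\|^2$. Define $\tilde J$ in the same way on the second pilot. Ridge regression is linear in the responses, so $\mathbb E_0\hat w$ minimizes $J$.

The nonnegative quadratic $J$ has Hessian $\Gamma$, which gives $\|\mathbb E_0z_0-v^\circ\|^2\le2J(w^\circ)$. On $\mathcal E$ we have $\Gamma\preceq3\tilde\Gamma$, so also $\|\mathbb E_0\tilde v-v^\circ\|^2\le6\tilde J(w^\circ)$. Both $J(w^\circ)$ and $\tilde J(w^\circ)$ have expectation
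$$\|r\|_2^2+\mu\|w^\circ\|^2\le k^2\mathcal A(\lambda_n).$$
This proves the bound on $W$.

(a) For $i\ge1$, the variable $\langle q,\nu_i\rangle$ is the centered average of $m$ conditionally independent copies of $\varphi_i(f_i-Y)\langle q,\xi\rangle$. Each copy has second moment at most $4B_i^2\|q\|^2$ by (4).

For $i=0$, summing over the first pilot gives
$$\langle q,\nu_0\rangle=\sum_lc_l\big(Y_l-f^*(X_l)\big),\qquad c_l=\frac2{n_0}\langle q,\xi(X_l)\rangle,\qquad \sum_lc_l^2\le\frac{2\|q\|^2}{n_0}. \tag{6}$$
The last inequality uses $\hat\Sigma\preceq\Gamma/2$. The noises are conditionally independent and centered, and each lies in an interval of length two. Their variances are thus at most one.

For $\tilde\nu$, the same calculation on the second pilot replaces $q$ by $\tilde\Gamma^{-1/2}\Gamma^{1/2}q$, whose squared norm is at most $3\|q\|^2$. Given $\mathcal F_{-1}$, the responses of that pilot are independent of $\mathcal F_k$.

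(b) The maps $M_{ij}$ and $M_i$ are polynomials in $C_i$ with deterministic coefficients. They are therefore self-adjoint and $\mathcal F_{i-1}$-measurable.

To bound their norms, replace $\nu_i$ by an arbitrary vector $\nu$. Apply Lemma A.3 after stage $i$ with $F=\frac12\langle\cdot,C_i\,\cdot\rangle$, $v=0$ and $e=0$. For $j\ge i$ this gives
$$\|z_j^{(i)}\|^2\le\|z_i^{(i)}\|^2+S_i\|p_i^{(i)}\|^2.$$
For $i=0$ the right side is $\|\nu\|^2$. For $i\ge1$ it is $a_i^2(1+S_i\tau_i^2)\|\nu\|^2\le k^2\|\nu\|^2$. Finally, $u_j^{(i)}$ is a convex combination of $z_0^{(i)},\dots,z_{j-1}^{(i)}$.

(c) Fix $x$ and put $q=M_{ij}\xi(x)$. Then $h_{ij}(x)=\langle q,\nu_i\rangle$ and $\|q\|\le k\sqrt D$. Since $\|\nu_i\|\le4B_i\sqrt D$ for all $i\ge0$, we obtain $|h_{ij}|\le4kDB_i\le n^2$.

For $i\ge1$, the centered summands in (a) are bounded by $4kDB_i$ and have variance at most $4k^2DB_i^2$. Put $\theta=40\log n$, so that $\Lambda=k\theta$. Since $D\le m$, Bernstein's inequality gives
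$$\Pr\big[|h_{ij}(x)|>\Lambda B_i\mid\mathcal F_{i-1}\big]\le2\exp\Big(-\frac{\theta^2}{8+8\theta/3}\Big)\le2e^{-\theta/4}=2n^{-10}.$$
For $i=0$, Hoeffding's inequality and (6) give the smaller bound $2e^{-\theta^2/4}$.

A union bound and Fubini's theorem yield $\mathbb E_0P[\mathbf 1_{G^c}]\le2k^2n^{-10}$. Markov's inequality completes the proof. ∎

**Proof of Theorem V.2.** *Outline:* The barred trajectory is an inexact accelerated method for decreasing objectives. Its gradient errors are controlled by the trimmed mass, and that mass is controlled by the trajectory itself.

Put
$$U=\max_{0\le j\le k}\|\bar z_j-v^\circ\|,\qquad \eta=\max_{1\le j\le k}\sum_{i<j}\|(\varphi_i-\varphi_j)h_{ij}\|_2.$$

*Step 1. Bounding $U$ by $\eta$.* The recursion (2) is linear in its starting point and inputs. Thus the barred trajectory solves (2) from $\bar z_0=\mathbb E_0z_0$, with input
$$g_j-\nu_j-\sum_{i<j}C_iu_j^{(i)}=\nabla F_j(\bar u_j)+e_j,$$
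where
$$e_j=-\sum_{i<j}(C_i-C_j)u_j^{(i)}=-\sum_{i<j}P[(\varphi_i-\varphi_j)h_{ij}\xi].$$
By (4), $\|e_j\|\le\eta$.

Trimming is permanent, so $F_j\le F_{j-1}$ pointwise. Also $2F_j(v^\circ)\le\|r\|_2^2$. Summing Lemma A.3 with $v=v^\circ$, and using $S_0=0$ and $2S_k\le k^2$, gives
$$2S_jF_j(\bar p_j)+\|\bar z_j-v^\circ\|^2\le\Delta^2+k^2\|r\|_2^2+k^2\eta U. \tag{7}$$
Taking the maximum over $j$ and solving for $U$ yields
$$U\le\Delta+k\|r\|_2+k^2\eta. \tag{8}$$

*Step 2. Bounding $\eta$ by $U$.* Suppose that $x\in G$ is trimmed at stage $l$, so $|f_l(x)|>B_l$. By (3) and (5),
$$|f_l(x)-\bar f_l(x)|\le\Lambda\sum_{i<l}B_i\le2\Lambda B_{l-1}\le B_l/4.$$
Since $|f^*|\le1\le B_l/4$, it follows that $|\bar f_l(x)-f^*(x)|\ge B_l/2$.

The vector $\bar u_l$ is a convex combination of $\bar z_0,\dots,\bar z_{l-1}$, so $\|\bar f_l-f^*\|_2\le U+\|r\|_2$. Applying Markov's inequality at each stage $l>i$ and summing gives
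$$P[(\varphi_i-\varphi_k)\mathbf 1_G]\le\frac{8(U+\|r\|_2)^2}{B_{i+1}^2}. \tag{9}$$
On $G$ we have $|h_{ij}|\le\Lambda B_i$, and $\|h_{ij}\mathbf 1_{G^c}\|_2\le n^{-2}$. Consequently
$$\|(\varphi_i-\varphi_j)h_{ij}\|_2\le\frac{3\Lambda}{\rho}(U+\|r\|_2)+n^{-2}.$$
Summing over $i$ and using $\rho\ge6k^3\Lambda$ and $k^3\le n$, we obtain
$$k^2\eta\le\tfrac12(U+\|r\|_2)+1/n. \tag{10}$$

*Step 3. Conclusion.* Inequalities (8) and (10) give $U\le3W$ and $k^2\eta\le3W$. Inequality (9) with $i=0$ then gives
$$P[1-\varphi_k]\le128W^2/\rho^2+n^{-8}\lesssim W^2/k^2.$$
By (7), $2S_jF_j(\bar p_j)\le10W^2$. Finally, $\bar p_j-\bar u_j=\tau_j(\bar z_j-\bar z_{j-1})$ and $\tau_j\le2/j$, so
$$\|\varphi_j(f^*-\bar f_j)\|_2\le\sqrt{2F_j(\bar p_j)}+2\tau_jU\le\frac{7W}{j}+\frac{12W}{j}.\qquad∎$$

## Appendix C. Proof of the Lower Bound

We use the Poissonization and moment-matching method of [13], [14].

**Proposition C.1.** Let $n$ be sufficiently large, $\log^2n\le M\le n\log n$ and $0<a\le1$. Fix distinct points $x_0,\dots,x_M$. Let $\mathcal Q$ be the class of laws with covariates supported on these points such that $Y\in\{\pm1\}$, $f^*(x_0)=0$ and $f^*(x_c)\in\{0,\pm a\}$ for $c\ge1$. Then
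$$\mathfrak M_n(\mathcal Q)\gtrsim\frac{a^2M}{n\log n}.$$

*Proof.* *Step 1. Matching moments.* Put $L=\lceil\log n\rceil$ and $\alpha=1/(200nL)$. For $0\le i\le L$, define
$$t_i=\alpha\big(1+2L^2(1-\cos(i\pi/L))\big),\qquad \pi_i=b_i\alpha^2/t_i^2,$$
where $b_0=b_L=1/2$ and $b_i=1$ otherwise. The nodes increase, and $\alpha(1+4i^2)\le t_i\le5\alpha L^2$. Hence $\sum_ib_i/t_i\le1/\alpha$, and
$$\sum_i\pi_i\le1,\qquad \sum_i\pi_it_i\le\alpha,\qquad \sum_i\pi_it_i^2=\alpha^2L. \tag{11}$$
The alternating series bound gives
$$\sum_i(-1)^i\pi_it_i\ge\alpha^2\Big(\frac1{2t_0}-\frac1{t_1}\Big)\ge0.3\alpha. \tag{12}$$
Discrete orthogonality of cosines gives $\sum_i(-1)^ib_i\cos(li\pi/L)=0$ for $0\le l<L$. Since $t_i$ is affine in $\cos(i\pi/L)$,
$$\sum_i(-1)^i\pi_it_i^j=0\qquad(2\le j\le L+1). \tag{13}$$

*Step 2. Two priors.* Under prior $h\in\{0,1\}$, draw independent pairs $(q_c,s_c)$ for $1\le c\le M$ as follows. With probability $\pi_i$, set $q_c=t_i$; in that case $s_c$ is a uniform sign if $i\equiv h\pmod2$, and is zero otherwise. With the remaining probability, set $q_c=s_c=0$.

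Put $Z=1+\sum_cq_c$ and $V=\sum_cq_cs_c^2$. Give $x_0$ probability $1/Z$, give $x_c$ probability $q_c/Z$, and set $f^*(x_c)=as_c$. This law lies in $\mathcal Q$ and has $\sigma^2=1-a^2V/Z$.

The mean of $Z$ is the same under both priors and lies in $[1,2]$. By (11), $\mathbb EV\le M\alpha\le1$, and both $Z$ and $V$ have variance at most $M\alpha^2L=o(M^2\alpha^2)$. Under each prior, $\sigma^2$ is therefore within $o(a^2M\alpha)$ of a deterministic value, with probability tending to one. By (12), the two values differ by at least $0.15a^2M\alpha$.

*Step 3. Indistinguishability.* Given the parameters, observe independent Poisson counts. Each of $(x_0,\pm1)$ has mean count $n$, and $(x_c,\pm1)$ has mean count $nq_c(1\pm as_c)$. The total is Poisson with mean $2nZ\ge2n$, so it is at least $n$ with probability $1-o(1)$. On that event, the first $n$ observations in a random order form an i.i.d. sample from the law above.

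Consider one point $x_c$ with $c\ge1$. Let $\chi_{uv}$ be the average of $(1+as)^u(1-as)^v$ over $s=\pm1$. The two prior probabilities of the count pair $(u,v)$ differ by
$$\frac{\chi_{uv}-1}{u!\,v!}\sum_i(-1)^i\pi_ie^{-2nt_i}(nt_i)^{u+v}.$$
We have $\chi_{uv}=1$ when $u+v\le1$. By the binomial theorem, $\sum_{u+v=l}|\chi_{uv}-1|/(u!v!)\le2\cdot2^l/l!$. The total variation distance for this point is thus at most
$$\sum_{l\ge2}\Big|\sum_i(-1)^i\pi_ie^{-2nt_i}\frac{(2nt_i)^l}{l!}\Big|\le\sum_{j>L}\frac{(4nt_L)^j}{j!}\le\sum_{j>L}\Big(\frac e{10}\Big)^j\le3^{-L}.$$
The first inequality expands the exponential and uses (13). The second uses $4nt_L\le L/10$.

Counts at distinct points are independent under both priors. The full total variation distance is therefore at most $M3^{-L}=o(1)$.

Suppose that an estimator had maximal expected error at most $0.01a^2M\alpha$. Compare it with the midpoint of the two values in Step 2. By Markov's inequality, this test identifies each prior with error probability at most $0.2+o(1)$, contradicting the total variation bound. ∎
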